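# A short proof of consistency for functional mixture regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In functional mixture regression (FMR), a scalar response is regressed on the leading principal component scores of a random curve, with coefficients that differ between latent groups. The scores are unobserved, so the likelihood is maximized with estimates in their place. Yao, Fu and Lee (2011) showed that this procedure is consistent for normal components, densely observed curves, fixed numbers of groups and scores, and a compact parameter set. We give a shorter, self-contained proof. The log-likelihood is a log-sum-exp of quadratic forms, so one elementary inequality controls both the error in the scores and the dependence on the parameter. Mean square convergence of the scores then suffices, and we derive it directly, without convergence rates or derivatives. The four numbered assumptions of the original are kept or weakened. We retain its requirements of simple eigenvalues and identifiable components. We also state a nondegeneracy condition on the observation times, since its local linear smoothers need such a condition although none is listed.

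*Keywords:* Consistency; Estimated design; Functional principal components; Maximum likelihood; Mixture regression; Smoothing.

## 1. INTRODUCTION

Regression on curves is usually carried out by reducing each curve to a few functional principal component (FPC) scores. In the functional linear model, the mean of the response is one affine function of these scores (Ramsay and Silverman, 2005). The FMR model of Yao and others (2011) assigns a separate affine function to each of $K$ latent groups, in the manner of DeSarbo and Cron (1988). Its fitted coefficients have no closed form and are computed from estimated scores, which depend on the whole sample. The classical theory for independent observations therefore does not apply directly.

The consistency proof in the supplement to Yao and others (2011) rests on three lemmas that are quoted there without proof. The first gives convergence rates for the smoothers of Yao and others (2005) and for the resulting eigenfunctions. The second, from Müller and Yao (2008), bounds the score error by five products involving derivatives of the curves and eigenfunctions. The third is a general theorem on estimated designs from a technical report (Yao, 2010). Its smoothness, semicontinuity, domination and measurability conditions are then checked for the mixture likelihood and for a bound on its gradient. The only other treatment known to us, that of Hoshikawa (2013) for a related model, follows the same scheme.

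Our proof uses none of these lemmas. It starts from the inequality

$$
\Bigl|\log\sum_k e^{p_k}-\log\sum_k e^{q_k}\Bigr|\le\max_k|p_k-q_k|, \tag{1.1}
$$

which holds because changing every exponent by at most $c$ changes the sum by a factor of at most $e^c$. In FMR the exponents are quadratic forms in the data. Hence (1.1) compares the estimated likelihood at one parameter directly with the true likelihood at another, and the ordinary law of large numbers at finitely many parameters finishes the argument. No general theorem on estimated designs, uniform law of large numbers or likelihood gradient is needed. The first stage only has to deliver scores that converge in mean square, and a two-term bound shows that it does.

The individual tools are classical, and (1.1) is well known. The contribution is the shorter route through them. Finite covers go back to Wald (1949), and consistency up to relabeling to Redner (1981); see Chen (2017) for a review. Uniform approximation of the criterion is the usual strategy for extremum estimators (Newey and McFadden, 1994). The Fourier bound in Lemma 1 follows Parzen (1962) and Yao and others (2005). The eigenfunction step in Lemma 2 is the residual argument of Davis and Kahan (1970), and Lemma 3 follows Teicher (1963) and Hennig (2000). We prove the versions that we use.

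Section 2 describes the model and its estimation, and Section 3 states the results. The assumptions are collected in Section 4, the lemmas in Section 5 and the proofs of the theorems in Section 6. Section 7 closes with some remarks.

## 2. FUNCTIONAL MIXTURE REGRESSION

### 2.1 Eigenbasis representation and model specification

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i$ is a measurable process on a compact interval $\mathcal T$ with mean $\mu$ and covariance $G$. We also write $G$ for the covariance operator. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_m$. The integers $M$ and $K$ are fixed, and the FPC scores are

$$
\xi_{im}=\int_{\mathcal T}(X_i-\mu)\phi_m,\qquad \xi_i=(\xi_{i1},\dots,\xi_{iM})^T .
$$

Given $\xi_i=x$, the response has density $f(y|x,\psi_0)$, where

$$
f(y|x,\psi)=\sum_{k=1}^K\frac{\pi_k}{\sqrt{2\pi\sigma_k^2}}\exp\Bigl\{-\frac{(y-b_{k0}-x^T\mathbf b_k)^2}{2\sigma_k^2}\Bigr\}. \tag{2.1}
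$$

Here $\mathbf b_k=(b_{k1},\dots,b_{kM})^T$, $\theta_k=(b_{k0},\mathbf b_k,\sigma_k^2)$ and $\psi=(\pi_k,\theta_k)_{k\le K}$. The parameter space $\Theta$ is defined by $\pi_k>0$, $\sum_k\pi_k=1$ and $\sigma_k^2>0$, and neighborhoods are taken relative to $\Theta$. Relabeling the groups preserves both $f$ and Euclidean distances. Let $\Psi_0$ be the finite set of relabelings of $\psi_0$.

A superscript $0$ marks true values. The regression function of group $k$, and the conditional mean of subject $i$ in that group, are

$$
\beta_k(t)=\sum_{m=1}^M b^0_{km}\phi_m(t),\qquad \eta_{ik}=b^0_{k0}+\xi_i^T\mathbf b^0_k. \tag{2.2}
$$

### 2.2 Model estimation

We observe $Y_i$ and $U_{ij}=X_i(t_{ij})+\varepsilon_{ij}$ at nonrandom times $t_{i1}\le\dots\le t_{in_i}$. The errors are independent of each other and of the curves, with mean zero and variance $\sigma_x^2$.

The mean and covariance are estimated by the local linear smoothers of Yao and others (2005), which we write in a common notation. For $d=1$, the index $a$ runs over pairs $(i,j)$, and $t_a=t_{ij}$. For $d=2$, it runs over triples $(i,j,l)$ with $j\ne l$, and $t_a=(t_{ij},t_{il})^T$. Let $N_d$ be the number of indices, $\kappa_d$ the kernel and $h_d$ the bandwidth. For $t\in\mathcal T^d$, put $u_a=(t_a-t)/h_d$, $v_a=(1,u_a^T)^T$ and

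$$
S_d(t)=\sum_a\kappa_d(u_a)v_av_a^T,\qquad w_a(t)=\kappa_d(u_a)\,e_1^TS_d(t)^{-1}v_a,
$$

where $e_1$ is the first coordinate vector. With $d=1$ and $d=2$, respectively,

$$
\hat\mu(t)=\sum_aw_a(t)U_{ij},\qquad
\hat G(t)=\sum_aw_a(t)\{U_{ij}-\hat\mu(t_{ij})\}\{U_{il}-\hat\mu(t_{il})\}.
$$

If necessary $\hat G$ is symmetrized, which does not increase its uniform error. Let $\hat\lambda_m$ be its $m$th largest eigenvalue and $\hat\phi_m$ a corresponding unit eigenfunction, with the usual sign convention $\int\hat\phi_m\phi_m\ge0$.

For values $g_j$ attached to the times $t_{ij}$, write $Q_i(g)=\sum_{j=2}^{n_i}g_j(t_{ij}-t_{i,j-1})$. The integral estimates of the scores and the estimated log-likelihood are

$$
\hat\xi_{im}=Q_i\{(U_i-\hat\mu)\hat\phi_m\},\qquad
\hat L_n(\psi)=\frac1n\sum_{i=1}^n\log f(Y_i|\hat\xi_i,\psi).
$$

## 3. THEORETICAL RESULTS

The following statements contain Theorems 1 and 2 of the supplement to Yao and others (2011). Their assumptions are listed, and compared with the original ones, in Section 4.

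**Theorem 1** Assume model (2.1) and (A1)–(A7). Let $\mathcal E\subset\Theta$ be a compact set containing a neighborhood of $\psi_0$. For every $\delta>0$, with probability tending to one, all maximizers of $\hat L_n$ on $\mathcal E$ lie within $\delta$ of $\Psi_0$. Moreover, if $\hat\psi$ is a maximizer nearest to $\psi_0$, then $\hat\psi\xrightarrow{p}\psi_0$.

Define $\hat\beta_k$ and $\hat\eta_{ik}$ by substituting $\hat\psi$, $\hat\phi_m$ and $\hat\xi_i$ in (2.2).

**Theorem 2** Under the assumptions of Theorem 1, for every $k$ and every fixed $i$,

$$
\sup_{t\in\mathcal T}|\hat\beta_k(t)-\beta_k(t)|\xrightarrow{p}0,\qquad \hat\eta_{ik}-\eta_{ik}\xrightarrow{p}0.
$$

In addition,

$$
\frac1n\sum_{i=1}^n\max_k(\hat\eta_{ik}-\eta_{ik})^2\xrightarrow{p}0. \tag{3.1}
$$

*Remark.* The original theorem asserts that the signed average of the prediction errors tends to zero. This follows from (3.1) and the Cauchy–Schwarz inequality, whichever group each subject belongs to.

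## 4. TECHNICAL ASSUMPTIONS

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $i$ or $t$. Let $\bar n=n^{-1}\sum_in_i$. Let $\Delta^*$ be the largest gap between consecutive times of any one subject, counting the gaps to the endpoints of $\mathcal T$.

**(A1)** $h_1\to0$, $h_2\to0$, $nh_1^2\to\infty$ and $nh_2^4\to\infty$.

**(A2)** $\max_in_i\le C\bar n$ and $\Delta^*\to0$.

**(A3)** $X_i$ is continuous in mean square, and $EU_{ij}^4\le C$.

**(A4)** $\kappa_1$ and $\kappa_2$ are compactly supported densities with integrable Fourier transforms. They are taken in their continuous versions.

Each of these follows from the assumption with the same label in Yao and others (2011). In particular, their condition $E\|X'\|_\infty^2<\infty$ implies mean square continuity. Note that (A3) makes $\mu$ and $G$ continuous, and hence also every $\phi_m$ with $\lambda_m>0$.

The next two conditions make the parameter well defined.

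**(A5)** $\lambda_1>\dots>\lambda_M>\lambda_{M+1}$.

**(A6)** $\theta_1^0,\dots,\theta_K^0$ are distinct, and the law of $\xi_i$ is not concentrated on a union of $K$ hyperplanes.

The original uses both. It assumes simple eigenvalues in its Lemma 1, and its model has distinct regressions and scores with a density.

The last condition says that the local linear fits are stable.

**(A7)** For $d=1,2$, all large $n$ and all $t\in\mathcal T^d$, the smallest eigenvalue of $S_d(t)$ is at least $cD_d(t)$, where $D_d(t)=N_dh_d^d+\sum_a\kappa_d(u_a)$.

This is not in the original list, but some condition of the kind is needed. The following two designs satisfy the original (A1) and (A2), with the third bandwidth used there set equal to $h_1$. Take triangular kernels and $h_2=n^{-1/5}$.

- Let $h_1=n^{-9/20}$, and observe all subjects on one equally spaced grid of about $n^{1/20}$ points. Most smoothing windows are empty, so the estimators are undefined.
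- Let $h_1=n^{-1/4}$. Observe one subject on a grid of spacing $h_1/10$ and all others on a common grid of spacing $10h_1$. Midway between the coarse grid points, $\hat\mu$ depends on one subject only. It is then inconsistent, and the original Lemma 1 fails.

After Lemma 1 we check (A7) for the standard random and regular designs. We use (A7) only to obtain the uniform consistency of $\hat\mu$ and $\hat G$, which is weaker than the conclusion of the original Lemma 1. Our theorems thus also hold with (A7) replaced by any design condition under which that lemma is valid.

## 5. AUXILIARY LEMMAS

Write $V_{ij}=U_{ij}-\mu(t_{ij})$.

**Lemma 1** Under (A1)–(A4) and (A7), $\|\hat\mu-\mu\|_\infty+\|\hat G-G\|_\infty\xrightarrow{p}0$.

*Proof.* Fix $d$ and drop it from the subscripts. By (A2), each subject contributes at most $CN/n$ indices; for $d=2$, use $N\ge n\bar n(\bar n-1)$ and $\bar n\to\infty$. Let $W_a$ be any variables with $EW_a^2\le C$ that are independent between subjects.

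Let $g$ be an entry of the vector function $\kappa(u)(1,u^T)^T$. It is the product of $\kappa$ and a smooth compactly supported function, so its Fourier transform is a convolution of integrable functions. Thus $g(u)=\int e^{\iota\omega^Tu}\tilde g(\omega)\,d\omega$ with $\tilde g$ integrable, where $\iota^2=-1$. Since $t$ enters $e^{\iota\omega^Tu_a}$ only through a common factor of modulus one,

$$
\begin{aligned}
E\sup_t\Bigl|\sum_ag(u_a)(W_a-EW_a)\Bigr|
&\le\int|\tilde g(\omega)|\,E\Bigl|\sum_ae^{\iota\omega^Tt_a/h}(W_a-EW_a)\Bigr|\,d\omega\\
&\le C\{n(N/n)^2\}^{1/2}=o(Nh^d).
\end{aligned} \tag{5.1}
$$

The second line uses independence between subjects and (A1).

By (A7), $\|S(t)^{-1}\|\le C/D(t)$ and $|w_a(t)|\le C\kappa(u_a)/D(t)$. Applying (5.1) to $W_a$, and then to $|W_a|$ with $g=\kappa$, gives

$$
\sup_t\Bigl|\sum_aw_a(t)(W_a-EW_a)\Bigr|=o_p(1),\qquad
\sup_t\sum_a|w_a(t)W_a|=O_p(1). \tag{5.2}
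$$

The weights sum to one, have bounded absolute sum, and vanish unless $\|t_a-t\|\le Ch$. Hence $\sum_aw_a(t)p(t_a)\to p(t)$ uniformly for every continuous $p$.

Taking $W_a=U_{ij}$ now proves the claim for $\hat\mu$. Taking $W_a=V_{ij}V_{il}$, which has mean $G(t_a)$, proves it for the covariance smoother centered at the true $\mu$. Centering at $\hat\mu$ changes each product by at most $\alpha(|V_{ij}|+|V_{il}|)+\alpha^2$, where $\alpha=\|\hat\mu-\mu\|_\infty=o_p(1)$. By the second part of (5.2), the effect on the smoother is uniformly $o_p(1)$. ∎

*Remark.* Assume (A1), (A2), (A4) and $\kappa_d(0)>0$. Suppose that the times are drawn independently of each other and of the curves and errors, from a density bounded away from zero and infinity. Applying the argument for (5.1) to the centered exponentials gives $\sup_t\|S(t)-ES(t)\|=o_p(Nh^d)$. Also, $ES(t)/(Nh^d)$ lies between two positive multiples of

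$$
\int_{\{u:\,t+hu\in\mathcal T^d\}}\kappa(u)(1,u^T)^T(1,u^T)\,du .
$$

This matrix is bounded and uniformly positive definite, because the domain contains a cube of fixed size with a vertex at the origin. As $\sum_a\kappa(u_a)$ is an entry of $S(t)$, (A7) holds with probability tending to one, and the results apply after conditioning on the times. For a common equally spaced grid with spacing $o(\min\{h_1,h_2\})$, (A7) follows by Riemann approximation of the same integral.

**Lemma 2** Under (A1)–(A5) and (A7), $\|\hat\phi_m-\phi_m\|_\infty\xrightarrow{p}0$ for $m\le M$, $\hat\xi_i-\xi_i\xrightarrow{p}0$ for each $i$, and

$$
r_n^2\equiv\frac1n\sum_{i=1}^n\|\hat\xi_i-\xi_i\|^2\xrightarrow{p}0 .
$$

*Proof.* Fix $m\le M$. The operator norm $\tau$ of $\hat G-G$ is $o_p(1)$ by Lemma 1, and the min–max principle gives $|\hat\lambda_m-\lambda_m|\le\tau$. Therefore

$$
(G-\lambda_m)\hat\phi_m=(G-\hat G)\hat\phi_m+(\hat\lambda_m-\lambda_m)\hat\phi_m
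$$

has $L^2$ norm at most $2\tau$. By (A5), $\|(G-\lambda_m)g\|_2\ge c\|g\|_2$ for $g\perp\phi_m$. So the component of $\hat\phi_m$ orthogonal to $\phi_m$ tends to zero, and the sign convention gives $\|\hat\phi_m-\phi_m\|_2\xrightarrow{p}0$. The convergence is uniform because $\lambda_m>0$ and

$$
\|\hat\lambda_m\hat\phi_m-\lambda_m\phi_m\|_\infty\le|\mathcal T|^{1/2}\bigl(\|\hat G-G\|_\infty+\|G\|_\infty\|\hat\phi_m-\phi_m\|_2\bigr).
$$

Now let $\alpha_n=\|\hat\mu-\mu\|_\infty+\|\hat\phi_m-\phi_m\|_\infty=o_p(1)$. When $\alpha_n\le1$, replacing $\hat\mu$ and $\hat\phi_m$ by their true values gives

$$
|\hat\xi_{im}-\xi_{im}|\le C\alpha_nB_i+|R_i|, \tag{5.3}
$$

where $B_i=Q_i(1+|V_i|)$ and $R_i=Q_i(V_i\phi_m)-\xi_{im}$. The weights of $Q_i$ sum to at most $|\mathcal T|$, so $EB_i^2\le C$.

With $Z_i=(X_i-\mu)\phi_m$, we have $R_i=Q_i(\varepsilon_i\phi_m)+\{Q_i(Z_i)-\int Z_i\}$. The first term has mean zero and variance at most $C\Delta^*$. The second is the error of a Riemann sum. By Minkowski's inequality, its root mean square is at most

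$$
|\mathcal T|\sup_{|s-t|\le\Delta^*}\bigl[E\{Z_1(s)-Z_1(t)\}^2\bigr]^{1/2}+C\Delta^*,
$$

where $C\Delta^*$ accounts for the two end intervals. Thus $\max_iER_i^2\to0$ by (A2) and (A3). By Markov's inequality, $B_i$ and $n^{-1}\sum_iB_i^2$ are $O_p(1)$, while $R_i$ and $n^{-1}\sum_iR_i^2$ are $o_p(1)$. Both claims about the scores follow from (5.3). ∎

**Lemma 3** Assume (A6). If $f(\cdot|\xi_1,\psi)=f(\cdot|\xi_1,\psi_0)$ almost surely, then $\psi\in\Psi_0$.

*Proof.* Distinct normal densities are linearly independent. Indeed, given a vanishing combination with nonzero coefficients, divide by the density with the largest variance, breaking ties by the largest mean. Letting $y\to\infty$ gives a contradiction.

Fix $k$. If $\theta_l\ne\theta_k^0$, the set of $x$ at which these two parameters give the same normal density is empty or a hyperplane. By (A6), some $x$ avoids all these hyperplanes and satisfies $f(\cdot|x,\psi)=f(\cdot|x,\psi_0)$. Comparing the coefficients of the $k$th true density at this $x$ gives

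$$
\sum_{l:\,\theta_l=\theta_k^0}\pi_l\ge\pi_k^0>0 .
$$

So each of the $K$ distinct vectors $\theta_k^0$ occurs among $\theta_1,\dots,\theta_K$, necessarily once, with weight at least $\pi_k^0$. Both sets of weights sum to one, so they agree. ∎

## 6. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1.* Put $z=(1,y,x^T)^T$ and $\mathbf c_k=(-b_{k0},1,-\mathbf b_k^T)^T$. Then

$$
\ell(\psi,z)\equiv\log f(y|x,\psi)=\log\sum_{k=1}^K e^{z^TA_k(\psi)z},\qquad
A_k(\psi)=\log\Bigl(\frac{\pi_k}{\sqrt{2\pi\sigma_k^2}}\Bigr)e_1e_1^T-\frac{\mathbf c_k\mathbf c_k^T}{2\sigma_k^2}.
$$

The symmetric matrices $A_k$ are continuous in $\psi$, and hence bounded on $\mathcal E$. Let $\rho(\psi,\psi')=\max_k\|A_k(\psi)-A_k(\psi')\|$. By (1.1), for $\psi,\psi'\in\mathcal E$,

$$
|\ell(\psi,z)-\ell(\psi',z')|\le C\|z-z'\|\,\|z+z'\|+\rho(\psi,\psi')\|z'\|^2. \tag{6.1}
$$

Let $z_i=(1,Y_i,\xi_i^T)^T$. These vectors are i.i.d., and $s^2=E\|z_1\|^2$ is finite by (2.1). Define

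$$
s_n^2=\frac1n\sum_i\|z_i\|^2,\qquad L_n(\psi)=\frac1n\sum_i\ell(\psi,z_i),\qquad L(\psi)=E\ell(\psi,z_1).
$$

Apply (6.1) with $z=(1,Y_i,\hat\xi_i^T)^T$ and $z'=z_i$, and average over $i$. The Cauchy–Schwarz inequality gives

$$
|\hat L_n(\psi)-L_n(\psi')|\le Cr_n(r_n+2s_n)+\rho(\psi,\psi')s_n^2. \tag{6.2}
$$

The first term on the right is free of $\psi$ and $\psi'$, and is $o_p(1)$ by Lemma 2.

On $\mathcal E$, the function $L$ is finite because $|\ell|\le\log K+C\|z\|^2$, and it is continuous by (6.1). Jensen's inequality gives $L(\psi)\le L(\psi_0)$, with equality only if the two conditional densities agree almost surely. By Lemma 3, equality forces $\psi\in\Psi_0$.

Let $F$ be the compact set of points of $\mathcal E$ at distance at least $\delta$ from $\Psi_0$. We may assume that $F$ is nonempty. Then $\max_FL=L(\psi_0)-2\gamma$ for some $\gamma>0$. Choose $\psi_1,\dots,\psi_J\in F$ such that every $\psi\in F$ has $\rho(\psi,\psi_j)\le\gamma/s^2$ for some $j$. By (6.2) and the law of large numbers,

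$$
\sup_F\hat L_n\le\max_{1\le j\le J}L_n(\psi_j)+\gamma s_n^2/s^2+o_p(1)\le L(\psi_0)-\gamma+o_p(1),
$$

whereas $\hat L_n(\psi_0)=L(\psi_0)+o_p(1)$. So, with probability tending to one, no maximizer lies in $F$. Maximizers exist by continuity and compactness.

Finally, take $\delta$ so small that the $\delta$-neighborhood of $\psi_0$ lies in $\mathcal E$. A maximizer within $\delta$ of $\Psi_0$ has a relabeling within $\delta$ of $\psi_0$. This relabeling belongs to $\mathcal E$ and has the same likelihood, so it is also a maximizer. Hence $\|\hat\psi-\psi_0\|<\delta$ on the same event, however ties are broken. ∎

*Proof of Theorem 2.* The function $\hat\beta_k=\sum_{m\le M}\hat b_{km}\hat\phi_m$ converges uniformly to $\beta_k$ in probability by Theorem 1 and Lemma 2. For the predictions, write

$$
\hat\eta_{ik}-\eta_{ik}=(\hat b_{k0}-b_{k0}^0)+\xi_i^T(\hat{\mathbf b}_k-\mathbf b_k^0)+(\hat\xi_i-\xi_i)^T\hat{\mathbf b}_k .
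$$

Since $\mathcal E$ is bounded,

$$
\max_k|\hat\eta_{ik}-\eta_{ik}|\le\|\hat\psi-\psi_0\|\,\|z_i\|+C\|\hat\xi_i-\xi_i\| .
$$

This is $o_p(1)$ for fixed $i$. Its mean square over $i$ is at most $2\|\hat\psi-\psi_0\|^2s_n^2+2C^2r_n^2=o_p(1)$. ∎

## 7. CONCLUDING REMARKS

The proof of Theorem 1 uses the functional data only through $r_n\xrightarrow{p}0$. Under (2.1) and (A6), it therefore applies to any score estimates with this property, whatever their dependence on each other or on the responses. Sharp rates for the smoothers are available (Li and Hsing, 2010) but play no role.

As in Yao and others (2011), the results concern global maximizers on a compact set, with $M$ and $K$ fixed and the truncated model taken as true. They do not address sparse designs, the selection of $M$ and $K$, or whether a particular algorithm finds the maximizer.

## REFERENCES

- CHEN, J. (2017). Consistency of the MLE under mixture models. *Statistical Science* **32**, 47–63.
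- DAVIS, C. AND KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* **7**, 1–46.
- DESARBO, W. AND CRON, W. (1988). A maximum likelihood methodology for clusterwise linear regression. *Journal of Classification* **5**, 249–282.
- HENNIG, C. (2000). Identifiability of models for clusterwise linear regression. *Journal of Classification* **17**, 273–296.
- HOSHIKAWA, T. (2013). Mixture regression for observational data, with application to functional regression models. arXiv:1307.0170.
- LI, Y. AND HSING, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics* **38**, 3321–3351.
- MÜLLER, H. G. AND YAO, F. (2008). Functional additive models. *Journal of the American Statistical Association* **103**, 1534–1544.
- NEWEY, W. K. AND MCFADDEN, D. (1994). Large sample estimation and hypothesis testing. In: *Handbook of Econometrics*, Volume 4. Amsterdam: Elsevier, pp. 2111–2245.
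- PARZEN, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics* **33**, 1065–1076.
- RAMSAY, J. O. AND SILVERMAN, B. W. (2005). *Functional Data Analysis*, 2nd edition. New York: Springer.
- REDNER, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *The Annals of Statistics* **9**, 225–228.
- TEICHER, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics* **34**, 1265–1269.
- WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics* **20**, 595–601.
- YAO, F. (2010). Maximum likelihood estimation based on estimated design or data. *Technical Report*, as cited in Yao, Fu and Lee (2011).
- YAO, F., FU, Y. AND LEE, T. C. M. (2011). Functional mixture regression (with supplementary material). *Biostatistics* **12**, 341–353.
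- YAO, F., MÜLLER, H. G. AND WANG, J. L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100**, 577–590.
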